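# Planted Clique Hardness of Free Energy and Posterior Agreement for Unplanted Sparse Minimum Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse minimum bisection asks for two disjoint sets of $d$ vertices, out of $n$, with the lightest cut between them. Buhmann, Dumazert, Gronskiy and Szpankowski showed that its free energy has the phase transition of the Random Energy Model. Assuming the planted clique conjecture, we prove that this transition is a sharp threshold for approximating the partition function in polynomial time, for Gaussian weights and $\log n\log\log n\ll d\le n^{1/12}$. The instances are pure noise, with nothing planted in them.

Above the critical temperature, the log-partition function of a typical instance can be computed to any inverse-polynomial accuracy. Below it, the log-partition function has fluctuations of order one that are asymptotically independent of every polynomial-time test. Under the same assumptions, no efficient algorithm can name a vertex of the optimal solution, and the posterior agreement kernel becomes hard to approximate exactly where its retrieval phase begins.

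A quasi-polynomial form of the conjecture gives hardness of approximate optimization. It excludes a polynomial-time approximation scheme when $d$ is a large constant multiple of $\log n$. It also implies that, for some $\varepsilon>0$, cliques of size $(2-\varepsilon)\log_2n$ cannot be found in $G(n,1/2)$ in polynomial time.

**Keywords:** Free energy, Posterior agreement, Minimum Bisection, Random energy model, Average-case complexity, Planted clique

## 1. Introduction

### 1.1. Overview

Posterior agreement (Buhmann, 2010) selects the temperature of a Gibbs posterior by comparing two noisy copies of an optimization problem. Applying it to data requires three partition functions, and Buhmann et al. (2018) identify their evaluation as the computational bottleneck of the method. For two problems they show that the expected free energy is asymptotically that of the Random Energy Model (REM) of Derrida (1981). They deduce that the agreement passes through a high-temperature, a retrieval and a frozen phase. This leaves open at which temperatures the agreement of a *given* pair of instances can be computed.

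Lower bounds for such random problems mostly concern restricted classes of algorithms. Examples are the overlap gap property for large average submatrices (Gamarnik and Li, 2018) and the failure of stable samplers for spin glasses (El Alaoui et al., 2022). On the algorithmic side, Bencs et al. (2025) approximate spin glass partition functions in the second moment regime. The Sherrington-Kirkpatrick model can now be sampled up to its critical temperature (Du et al., 2026; Hou et al., 2026; Lee et al., 2026).

Reductions apply to all efficient algorithms, but the familiar ones from planted clique concern problems with a hidden signal (Ma and Wu, 2015; Brennan et al., 2018). For unplanted inputs, reductions are known for *exact* evaluation of the Sherrington-Kirkpatrick partition function (Gamarnik and Kızıldağ, 2021), and from lattice problems to number partitioning and the symmetric perceptron (Vafa and Vaikuntanathan, 2025). We know of no earlier reduction that locates a sharp temperature threshold for approximating the partition function of an unplanted mean-field model.

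Our starting point is that REM behavior has a computational meaning. If the optimum attains the first moment bound, then a solution planted at that level has a noticeable chance of passing for the optimum of pure noise. An algorithm that learns anything about the optimum therefore learns something about a planted solution.

### 1.2. Notation and setting

An instance $X=(W_e)$ assigns weights to a finite set of objects. Each of the $m$ solutions $c$ consists of a set $\mathcal S(c)$ of $N$ objects and has cost

$$R(c,X)=\sum_{e\in\mathcal S(c)}W_e .$$

We write $\ell=\log m$. The problem is called parameter rich if $\ell=o(N)$. The notation $f\ll g$ means $f=o(g)$, and w.h.p. means with probability $1-o(1)$.

Algorithms may be randomized, and they see each weight to $n^{O(1)}$ binary digits. All parameters are assumed to be efficiently computable. We describe reductions with real numbers; carrying polynomially many further digits changes each probability by an exponentially small amount.

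### 1.3. Gibbs posteriors and their agreement

**Definition 1.** At inverse temperature $\beta=\widehat\beta\sqrt{\ell/N}$, the *partition function* and the *Gibbs posterior* are

$$Z(\beta,X)=\sum_c e^{-\beta R(c,X)},\qquad p_\beta(c|X)=\frac{e^{-\beta R(c,X)}}{Z(\beta,X)} .$$

**Definition 2.** The *posterior agreement kernel* of two instances is

$$\widehat k_\beta(X',X'')=\sum_c p_\beta(c|X')\,p_\beta(c|X'')=\frac{Z(\beta,X'+X'')}{Z(\beta,X')\,Z(\beta,X'')}. \tag{1}$$

### 1.4. Hardness of computing the free energy

The leading order of $\log Z$ is deterministic, so the computational question concerns its fluctuations. A *test* is an algorithm with output in $\{0,1\}$.

**Definition 3.** A real statistic $\Theta_n$ of the input is *unpredictable with limit* $\Theta$, where $\Theta$ has no atoms, if for every polynomial-time test $A$ and every real $s$,

$$\mathbb P(A=1,\ \Theta_n\le s)-\mathbb P(A=1)\,\mathbb P(\Theta\le s)\to0 .$$

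In this case, every polynomial-time estimator $\widehat\Theta$ satisfies, for every $C>0$,

$$\limsup_n\ \mathbb P(|\widehat\Theta-\Theta_n|\le C)\le\sup_s\ \mathbb P(|\Theta-s|\le C). \tag{2}$$

To see this, cut a large interval into finitely many short intervals $I$, apply the definition to the tests $\mathbb 1\{\widehat\Theta\in I\}$, and use tightness of $\Theta_n$. Thus no efficient estimator does better than one that ignores its input. The right side of (2) tends to $0$ as $C\to0$. If $\Theta$ has unbounded support, it is below $1$ for every $C$.

Let $G(n,1/2,k)$ be the random graph $G(n,1/2)$ with a clique added on $k$ uniformly chosen vertices. Algorithms are told $k$. We use two hypotheses.

**(PC)** *For every $\varepsilon>0$, no polynomial-time test distinguishes $G(n,1/2)$ from $G(n,1/2,k)$ with vanishing error along a sequence of pairs $(n,k)$ with $n\to\infty$ and $k\le n^{1/2-\varepsilon}$.*

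**(SPC)** *There are $\delta\in(0,1/2)$ and $\tau>0$ such that no algorithm with running time $n^{\tau\log n}$ finds a $k$-clique in $G(n,1/2,k)$ w.h.p., where $k=\lceil n^\delta\rceil$.*

The first is the planted clique conjecture (see Brennan et al., 2018). The second is a search version, with a constant in the exponent, of the hypothesis of Manurangsi et al. (2021).

### 1.5. Contributions and structure of this paper

For Gaussian sparse minimum bisection with $\log n\log\log n\ll d\le n^{1/12}$, we determine under (PC) the computational thresholds of (i) the free energy and (ii) the posterior agreement kernel. Under (SPC) we obtain (iii) constant-factor inapproximability when $d$ is a large multiple of $\log n$, and likewise for cliques in $G(n,1/2)$.

Section 2 states and discusses the theorems. Sections 3, 4 and 5 contain the proofs, and Section 6 lists what remains open. Appendix A determines the limiting law of the lowest costs.

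## 2. Main Results

### 2.1. The sparse minimum bisection problem

The objects are the edges of the complete graph on $n$ vertices. A solution $c=\{U_1,U_2\}$ is an unordered pair of disjoint $d$-sets. Its vertex set is $V(c)=U_1\cup U_2$, and $\mathcal S(c)$ consists of the edges between $U_1$ and $U_2$. Hence

$$N=d^2,\qquad m=\tfrac12\binom nd\binom{n-d}d,\qquad \ell=2d\log(n/d)+O(d),\qquad \ell\le2d\log n .$$

**Common Theorem Setting.** *The weights are independent standard Gaussians, $\log n\le d\le n^{1/12}$, and $\widehat\beta>0$ is fixed.*

Gaussian weights of mean $\mu$ and variance $\sigma^2$ reduce to this case, with $\widehat\beta\sigma$ in place of $\widehat\beta$.

Let $u_c$ be the unit vector equal to $-1/d$ on $\mathcal S(c)$ and to $0$ elsewhere. The *score* of $c$ is $Y_c=\langle u_c,X\rangle=-R(c,X)/d$. Put

$$y=\sqrt{2\ell},\qquad h=\log(y\sqrt{2\pi}),\qquad \xi_c=y(Y_c-y)+h,\qquad \kappa=\widehat\beta/\sqrt2 .$$

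Then

$$Z(\beta,X)=\sum_ce^{\kappa yY_c}=e^{\kappa(y^2-h)}\sum_ce^{\kappa\xi_c}. \tag{3}$$

The phase transition of Buhmann et al. (2018) is at $\widehat\beta=\sqrt2$, that is, at $\kappa=1$.

Let $\mathcal P$ be a Poisson process on $\mathbb R$ with intensity $e^{-x}dx$. For $\kappa>1$, the sum $T_\kappa=\sum_{x\in\mathcal P}e^{\kappa x}$ is a positive stable variable of index $1/\kappa$. Its logarithm has no atoms and has unbounded support.

### 2.2. Free energy, posterior agreement and their computational transition

Theorems 1–4 assume the Common Theorem Setting.

**Theorem 1.** *Let $\widehat\beta<\sqrt2$. For every fixed $M$, a deterministic polynomial-time algorithm computes $\log Z(\beta,X)$ within additive error $n^{-M}$ w.h.p. Moreover, $\mathbb E|Z/\mathbb EZ-1|\to0$.*

**Theorem 2.** *Assume (PC). Let $d\gg\log n\log\log n$ and $\widehat\beta>\sqrt2$.*

*(a) The statistic $\log Z(\beta,X)-\kappa(y^2-h)$ is unpredictable with limit $\log T_\kappa$. The rescaled optimal value $\max_c\xi_c$ is unpredictable with the Gumbel limit $\max\mathcal P$.*

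*(b) A vertex output by a polynomial-time algorithm belongs to the optimal solution with probability $o(1)$.*

*(c) For every polynomial-time sampler, the total variation distance between its output law given $X$ and $p_\beta(\cdot|X)$ tends to $1$ in probability.*

For posterior agreement, let $X'=X+\delta X'$ and $X''=X+\delta X''$. The noise entries are independent $\mathcal N(0,\gamma^2)$ variables with fixed $\gamma>0$. The retrieval phase of Buhmann et al. (2018, Theorem 4) lies between

$$\widehat\beta_1=\frac{\sqrt2}{\sqrt{4+2\gamma^2}}\qquad\text{and}\qquad\widehat\beta_2=\frac{\sqrt2}{\sqrt{1+\gamma^2}} .$$

It contains the agreement-optimal value $\widehat\beta^*=\sqrt{2+\gamma^2}/(1+\gamma^2)$. Write $\kappa_i=\widehat\beta/\widehat\beta_i$.

**Theorem 3.** *Let $d\gg\log n\log\log n$, and let the input be $(X',X'')$.*

*(a) If $\widehat\beta<\widehat\beta_1$, then for every fixed $M$, $\log\widehat k_\beta$ can be computed within $n^{-M}$ w.h.p. in polynomial time.*

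*(b) Assume (PC). If $\widehat\beta>\widehat\beta_1$ and $\widehat\beta\ne\widehat\beta_2$, then $\log\widehat k_\beta$, after an explicit deterministic centering, is unpredictable with limit*

$$\begin{cases}\log T_{\kappa_1}, & \widehat\beta_1<\widehat\beta<\widehat\beta_2,\\ \log T_{\kappa_1}-\log T'_{\kappa_2}-\log T''_{\kappa_2}, & \widehat\beta>\widehat\beta_2,\end{cases}$$

*where the stable variables are independent. In particular, no polynomial-time algorithm approximates $\widehat k_\beta$ within a fixed factor w.h.p.*

### 2.3. Approximate optimization

**Theorem 4.** *Assume (SPC), with exponent $\delta$. There are $C,\eta>0$ with the following property. If $C\log n\le d\le n^{\min(\delta/2,\,1/12)}$, then no algorithm with running time $n^{\eta\log n}$ returns, with probability at least $1/2$ for all large $n$, a solution $\widehat c$ such that*

$$Y_{\widehat c}\ge\Big(1-\frac{\eta\log n}{d}\Big)\max_cY_c .$$

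*In particular, for $d=\lceil C\log n\rceil$ there is no polynomial-time approximation scheme on random instances.*

The same method applies to the question of Karp (1976) on finding cliques of size $(1+\varepsilon)\log_2n$ in $G(n,1/2)$. The largest clique there has size about $2\log_2n$.

**Theorem 5.** *Fix $1<a<2$ and $\alpha\ge0$. Suppose an algorithm finds a clique of size $\lceil a\log_2n\rceil$ in $G(n,1/2)$, with probability at least $1/2$ for all large $n$, in time $n^{(\alpha+o(1))\log_2n}$. Then for any $k\ge3\log_2n$, a $k$-clique in $G(n,1/2,k)$ can be found w.h.p. in time*

$$n^{(\alpha+a-a^2/2+o(1))\log_2n}.$$

*Consequently, under (SPC) there is $a<2$ for which no polynomial-time algorithm of this kind exists.*

### 2.4. Discussion of the results

First, Theorems 2(a) and 3(b) concern the part of $\log Z$ and $\log\widehat k_\beta$ that depends on the instance, which is of order one. The leading terms, of order $\log m$, are those of Buhmann et al. (2018). Near the optimal temperature, an efficient algorithm gains asymptotically nothing over a deterministic formula by reading the data.

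Second, Erba et al. (2023) predict for the submatrix version of the problem that the Gibbs measure breaks into frozen states in the range corresponding to $1<\widehat\beta<\sqrt2$. Theorem 1 holds throughout this range. The threshold for evaluating $Z$ is therefore the static transition.

Third, Theorem 4 bears on sampling in the retrieval phase. For $\kappa<1$, a Gibbs sample has score $(\kappa+o(1))y$ w.h.p., as shown at the end of Section 3. At $\widehat\beta^*$, each standardized noisy instance has $\kappa^2=(2+\gamma^2)/(2+2\gamma^2)$, which tends to $1$ as $\gamma\to0$. So under (SPC), for $d=\lceil C\log n\rceil$ and small $\gamma$, the selected posterior cannot be sampled in polynomial time with vanishing total variation error. This choice of $d$ lies just outside the parameter-rich class.

Fourth, listing all cliques finds a planted clique of size $\lceil3\log_2n\rceil$ in time $n^{(1/2+o(1))\log_2n}$. Since $a-a^2/2=1/2-(a-1)^2/2$, a polynomial-time solution of Karp's problem for *any* $a>1$ would beat this exponent. If the exponent $1/2$ is optimal, then so is the greedy clique size $\log_2n$.

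Finally, the proofs use several known ideas.

- The change of measure between planted and unplanted models appears in Juels and Peinado (2000). They transfer hardness in the opposite direction, from unplanted to planted cliques.
- Lemma 8 is a version of the entrywise maps of Ma and Wu (2015) and Brennan et al. (2018).
- Lemma 11 is a version of the embedding reduction of Hirahara and Shimizu (2024), and Lemma 9 is in the spirit of their amplification results.
- Lemma 10 is a Gaussian analogue of the argument of Goldreich and Levin (1989).
- The expansion in Section 3 is of the type used by Aizenman et al. (1987).
- Appendix A uses the Stein-Chen method. A Gumbel limit for much smaller submatrices is due to Bhamidi et al. (2017).

## 3. Proof of Theorem 1: Evaluation above the Critical Temperature

We begin by counting overlaps. For two solutions $c,c'$ put

$$v=|V(c)\cap V(c')|,\qquad z=\frac v{2d},\qquad\rho=\langle u_c,u_{c'}\rangle .$$

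Let $n_{ij}=|U_i\cap U'_j|$, $s_1=n_{11}+n_{22}$ and $s_2=n_{12}+n_{21}$. Label the sides of $c'$ so that $s_1\ge s_2$. The two solutions share $n_{11}n_{22}+n_{12}n_{21}$ edges, so

$$0\le\rho\le\frac{s_1^2+s_2^2}{4d^2}\le\frac{s_1}{2d}\,z\le z^2. \tag{4}$$

**Lemma 6.** *Fix $c$ and let $c'$ be uniform. Then $\mathbb P(v=i)\le\exp(-i\ell/(2d)+O(d))$ for all $i$. For every fixed integer $i_0\ge1$,*

$$\mathbb E\big[e^{2\rho\ell};\ i_0\le v\le d/2\big]=O(n^{-i_0/3}). \tag{5}$$

*Proof.* A union bound gives $\mathbb P(v=i)\le\binom{2d}i(2d/n)^i$. This implies the first claim, and it is also at most $(4d^2/n)^i\le(4n^{-5/6})^i$. If $v\le d/2$, then $z\le1/4$ and $2\rho\ell\le2z^2\ell\le(v/2)\log n$. The left side of (5) is therefore at most $\sum_{i\ge i_0}(4n^{-1/3})^i$. □

Let $b=\kappa y$ and $\zeta_e=e^{-\beta W_e-\beta^2/2}-1$. Then

$$\bar Z:=\frac Z{\mathbb EZ}=\frac1m\sum_ce^{bY_c-b^2/2}=\frac1m\sum_c\prod_{e\in\mathcal S(c)}(1+\zeta_e).$$

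For a function $\phi$ of the weights and an edge set $F$, let

$$\phi_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,\mathbb E[\phi\mid W_e,\ e\in F']$$

be its Efron-Stein component. Put $\Pi_D\phi=\sum_{|F|\le D}\phi_F$. This is an orthogonal projection on $L^2$, and its norm on $L^1$ is at most $n^{2D}$. The algorithm computes

$$\Pi_D\bar Z=\sum_{|F|\le D}\pi_F\prod_{e\in F}\zeta_e,$$

where $\pi_F$ is the fraction of solutions containing $F$. Each proper two-coloring of the vertices of $F$, with class sizes $i$ and $j$, contributes $(d)_i(d)_j/(n)_{i+j}$ to $\pi_F$, where $(d)_i$ is the falling factorial. For fixed $D$ the computation takes polynomial time.

To bound the error, choose $\varepsilon>0$ with $\vartheta:=\kappa^2+2\kappa\varepsilon<1$, and set

$$f(t)=e^{bt-b^2/2}\,\mathbb 1\{t\le b+\varepsilon y\},\qquad\widetilde Z=\frac1m\sum_cf(Y_c).$$

Gaussian tilting gives $\|\bar Z-\widetilde Z\|_1\le e^{-\varepsilon^2\ell}=n^{-\omega(1)}$. For $\theta\le b$ we have

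$$f(t)\le\exp\big(\theta t+(b-\theta)(b+\varepsilon y)-b^2/2\big).$$

Taking $\theta=b/(1+\rho)$ yields

$$\mathbb E f(Y_c)f(Y_{c'})\le\exp\Big(\vartheta\ell\,\frac{2\rho}{1+\rho}\Big). \tag{6}$$

The $F$-component of $f(Y_c)$ vanishes unless $F\subseteq\mathcal S(c)$, and it is the same function for every solution containing $F$. The inner product of $(1-\Pi_D)f(Y_c)$ and $(1-\Pi_D)f(Y_{c'})$ is therefore at most the left side of (6). It vanishes unless $c$ and $c'$ share more than $D$ edges. By (4), this requires $v\ge i_0:=\lfloor2\sqrt D\rfloor+1$.

We average over $c'$. For $z\le1/4$ we use (5). For $z>1/4$ we use $2\rho/(1+\rho)\le2z^2/(1+z^2)\le z$ and the first claim of Lemma 6. This gives

$$\|(1-\Pi_D)\widetilde Z\|_2^2\le O(n^{-i_0/3})+e^{-(1-\vartheta)\ell/4+O(d)}=O(n^{-i_0/3}).$$

Consequently

$$\|\bar Z-\Pi_D\bar Z\|_1\le O(n^{-i_0/6})+(1+n^{2D})\,n^{-\omega(1)}=O(n^{-i_0/6}).$$

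The case $D=0$ gives $\mathbb E|\bar Z-1|\to0$, so $\bar Z\ge1/2$ w.h.p. For large fixed $D$, Markov's inequality shows that $\log\mathbb EZ+\log\Pi_D\bar Z$ is within $n^{-M}$ of $\log Z$ w.h.p. This proves Theorem 1. □

We record one consequence. Compare the law of a pair $(X,c)$ with $c\sim p_\beta(\cdot|X)$ to the law in which $c$ is uniform and $X$ is shifted by $bu_c$. The second has density $\bar Z$ with respect to the first. The two laws are thus close in total variation, and a Gibbs sample has score $(\kappa+o(1))y$ w.h.p.

## 4. Proof of Theorems 2 and 3: Unpredictability below the Critical Temperature

We treat several correlated instances at once. Let $\mathbf X=(X_1,X_2)$ be a pair of independent instances. Fix distinct unit vectors $a_1,\dots,a_r\in\mathbb R^2$ and put $X^i=a_{i1}X_1+a_{i2}X_2$. Let $\xi^i_c$ be the rescaled scores of $X^i$. For smooth, compactly supported functions $f_i\ge0$, define

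$$H(\mathbf X)=\exp\Big(-\sum_{i=1}^r\sum_cf_i(\xi^i_c)\Big).$$

A direct computation gives

$$m\,\mathbb P(\xi_c\in dx)=e^{-x-(x-h)^2/(2y^2)}\,dx\le e^{-x}\,dx. \tag{7}$$

The first lemma needs no hardness assumption and is proved in Appendix A.

**Lemma 7.** *We have $\mathbb EH\to\exp\big(-\sum_i\int(1-e^{-f_i(x)})e^{-x}dx\big)$. That is, the point processes $\{\xi^i_c\}_c$ converge to independent copies of $\mathcal P$.*

We will show that $H$ is asymptotically uncorrelated with every efficient test.

In the *planted model* $\mathbb P^*$, a solution $c^*$ is uniform and the instance is standard Gaussian noise plus $yu_{c^*}$. Given $c^*=c$, its likelihood ratio against pure noise is $e^{yY_c-y^2/2}=me^{\xi_c-h}$. Hence, for every $\phi\ge0$,

$$\mathbb E\sum_ce^{\xi_c}\phi(c,X)=e^h\,\mathbb E^*\phi(c^*,X). \tag{8}$$

What matters is that $e^h=y\sqrt{2\pi}$ is only of order $\sqrt\ell$.

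Put $\lambda=y/d$. The likelihood ratio of a single planted weight is $g(x)=e^{-\lambda x-\lambda^2/2}$. For a standard Gaussian $W$, define $\epsilon_n=\mathbb E[g(W)^2;\ g(W)>2]$.

**Lemma 8.** *Let $d\ge160\log n$. Then $\epsilon_n\le e^{-d/(20\log n)}$. There is also a randomized polynomial-time map $\Phi$ from two-colored graphs on $n$ vertices to instances, with the following property.*

*Suppose the graph is $G(n,1/2)$ with a clique added on a given set that has $d$ vertices of each color. Let $c$ be the solution formed by these two $d$-sets. Then the output weights are independent. Outside $\mathcal S(c)$ they are standard Gaussian. On $\mathcal S(c)$ they have a fixed density $\widetilde g\ge\min(2,g)$ relative to the standard Gaussian law.*

*Proof.* For $s>0$,

$$\epsilon_n\le2^{-s}\,\mathbb Eg(W)^{2+s}=\exp\big(-s\log2+(s+1)(s+2)\lambda^2/2\big).$$

We have $\lambda^2\le4\log n/d\le1/40$. Taking $s=1/(2\lambda^2)$ gives $\epsilon_n\le e^{-1/(5\lambda^2)}$, which implies the first claim.

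Let $\widetilde g=(1-\theta)\min(2,g)+2\theta$, with $\theta\in[0,1/2]$ chosen so that $\mathbb E\widetilde g(W)=1$. Both $\widetilde g$ and $2-\widetilde g$ are densities relative to the Gaussian law. They are bounded by $2$, so both can be sampled by rejection.

Give each monochromatic pair a fresh Gaussian weight. Give each bichromatic pair a weight of density $\widetilde g$ if it is an edge, and of density $2-\widetilde g$ otherwise. Outside $\mathcal S(c)$ these two cases are equally likely, and the densities average to $1$. □

In particular, the output of $\Phi$ is within total variation distance $d^2\epsilon_n$ of the planted model with $c^*=c$. Put

$$q_n=n^{-1/4}+d^2\epsilon_n .$$

For $\log n\log\log n\ll d\le n^{1/12}$ we have

$$\ell^2q_n\to0. \tag{9}$$

Indeed, $\ell^2\le4n^{1/6}\log^2n$. Writing $s=d/\log n$, we also have $\ell^2d^2\epsilon_n\le4s^4e^{-s/20}\log^6n\to0$. We assume this range of $d$ for the rest of the section.

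**Lemma 9.** *Assume (PC). In the planted model, every polynomial-time algorithm outputs a vertex of $c^*$ with probability at most $q_n$, for all large $n$.*

*Proof.* Suppose an algorithm does better for infinitely many $n$. For such $n$, put

$$J=\lceil n^{3/4}\rceil,\qquad n_0=nJ,\qquad k_0=2dJ=O(n_0^{10/21}).$$

We construct a test for $G(n_0,1/2,k_0)$. Split the vertices into $J$ blocks of size $n$ and color them by fair coins. In each block, apply $\Phi$ to the induced graph and run the algorithm, which selects one vertex. Accept if the $J$ selected vertices span more than $\frac12\binom J2+J\log n$ edges.

The selection does not look at edges between blocks. By Hoeffding's inequality, the test accepts $G(n_0,1/2)$ with probability $n^{-\omega(1)}$.

Next suppose that each vertex joins the clique independently with probability $2d/n$. The blocks are then independent. By Stirling's formula, a block has exactly $d$ clique vertices of each color with probability $\Theta(1/d)$. Given this event, they form a uniform solution, and by Lemma 8 the selected vertex is in the clique with probability at least $q_n-d^2\epsilon_n=n^{-1/4}$.

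Each block thus selects a clique vertex with probability $\Omega(n^{-1/3})$. By Chernoff's bound, $\Omega(n^{5/12})$ selected vertices lie in the clique, except with probability $n^{-\omega(1)}$. They raise the conditional mean of the edge count by $\Omega(n^{5/6})\gg J\log n$. By Hoeffding's inequality again, the test rejects with probability $n^{-\omega(1)}$.

Finally, condition on the clique having size $k_0$. This is the mode of its binomial size distribution, so it has probability at least $1/(n_0+1)$. The rejection probability remains $o(1)$, contradicting (PC). □

The next lemma converts a prediction of the lowest *costs* into a vertex of a low-cost *solution*.

**Lemma 10.** *Assume (PC). For every polynomial-time test $A$ on $\mathbf X$, we have $\operatorname{Cov}(A,H)\to0$.*

*Proof.* Let $\mathbf G$ be an independent copy of $\mathbf X$, and define

$$V_\theta(\mathbf x)=\mathbb E\big[A(\mathbf x\cos\theta+\mathbf G\sin\theta)\,\mathbf G\big].$$

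The expectation includes the coins of $A$. Testing against unit vectors shows that $\|V_\theta\|\le1$.

Put $\mathbf X_\theta=\mathbf X\cos\theta+\mathbf G\sin\theta$ and $\mathbf G_\theta=-\frac d{d\theta}\mathbf X_\theta$. These are independent standard Gaussian vectors, and $\mathbf X=\mathbf X_\theta\cos\theta+\mathbf G_\theta\sin\theta$. Therefore

$$-\frac d{d\theta}\,\mathbb E[A(\mathbf X)H(\mathbf X_\theta)]=\mathbb E\big[A(\mathbf X)\langle\mathbf G_\theta,\nabla H(\mathbf X_\theta)\rangle\big]=\mathbb E\langle V_\theta(\mathbf X),\nabla H(\mathbf X)\rangle .$$

Integration gives

$$\operatorname{Cov}(A,H)=\int_0^{\pi/2}\mathbb E\langle V_\theta,\nabla H\rangle\,d\theta. \tag{10}$$

Write $V_\theta=(V_{\theta,1},V_{\theta,2})$ and $V^i_\theta=a_{i1}V_{\theta,1}+a_{i2}V_{\theta,2}$, so that $\|V^i_\theta\|\le1$. Then

$$\langle V_\theta,\nabla H\rangle=-yH\sum_i\sum_cf_i'(\xi^i_c)\,\langle V^i_\theta,u_c\rangle .$$

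We have $H\le1$ and $|f_i'(x)|\le Ce^x$ for a constant $C$. By (8),

$$|\mathbb E\langle V_\theta,\nabla H\rangle|\le Cye^h\sum_i\mathbb E^*_i|\langle V^i_\theta,u_{c^*}\rangle|. \tag{11}$$

Under $\mathbb E^*_i$, the instance $X^i$ is planted, and the component of $\mathbf X$ orthogonal to $a_i$ is independent standard noise.

Consider the following polynomial-time algorithm for a planted instance.

1. Use the instance as $X^i$, generate the orthogonal component, and draw $\theta$ uniformly from $[0,\pi/2]$.
2. Estimate $V^i_\theta$ by an average of $n^4$ independent samples, and project the estimate onto the unit ball. The result $\widehat V$ satisfies $\mathbb E\|\widehat V-V^i_\theta\|^2\le n^{-2}$.
3. Choose each edge $e$ with probability $\widehat V_e^2$ and output one of its endpoints. With the remaining probability, output an arbitrary vertex.

Lemma 9 gives $\mathbb E^*_i\sum_{e\in\mathcal S(c^*)}\widehat V_e^2\le q_n$. By Cauchy-Schwarz, the average over $\theta$ of $\mathbb E^*_i|\langle V^i_\theta,u_{c^*}\rangle|$ is at most $\sqrt{q_n}+1/n$. Since $ye^h=O(\ell)$, equations (9)–(11) give

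$$|\operatorname{Cov}(A,H)|=O(\ell\sqrt{q_n})=o(1).\qquad\square$$

**Proof of Theorem 2.** Let $A$ be a polynomial-time test. It suffices to consider subsequences on which $\mathbb P(A=1)$ is bounded away from zero. Lemmas 7 and 10 show that, conditionally on $A=1$, the point processes still converge to independent copies of $\mathcal P$.

By (7), for $w>0$ and $\kappa>1$,

$$\mathbb P(\max_c\xi_c>w)\le e^{-w},\qquad\mathbb E\sum_ce^{\kappa\xi_c}\,\mathbb 1\{\xi_c<-w\}\le\frac{e^{-(\kappa-1)w}}{\kappa-1}. \tag{12}$$

Conditioning on $A=1$ increases these bounds by at most a constant factor. Letting $w\to\infty$, we find that $\sum_ce^{\kappa\xi_c}$ and $\max_c\xi_c$ converge conditionally to $T_\kappa$ and $\max\mathcal P$. The convergence is joint over the $r$ instances, and each may have its own $\kappa>1$. With (3), this proves (a).

Now let $\widehat v$ be a vertex computed in polynomial time from the unplanted instance. By (8), Lemma 9 and (9), for each fixed $w$,

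$$\mathbb P\big(\widehat v\in V(c)\text{ for some }c\text{ with }\xi_c\ge-w\big)\le e^{w+h}q_n\to0. \tag{13}$$

Since $\max_c\xi_c$ is tight, (b) follows.

By (13), an efficient sampler outputs a solution with $\xi_c\ge-w$ with probability $o(1)$. By (12) and tightness of the maximum, the Gibbs mass of these solutions tends to $1$ in probability as $n\to\infty$ and then $w\to\infty$. This proves (c). □

**Proof of Theorem 3.** Standardize the three instances in (1):

$$X^1=\frac{X'+X''}{\sqrt{4+2\gamma^2}},\qquad X^2=\frac{X'}{\sqrt{1+\gamma^2}},\qquad X^3=\frac{X''}{\sqrt{1+\gamma^2}} .$$

Since $\gamma>0$, they correspond to three distinct unit vectors $a_i$. Their partition functions have parameters $\kappa_1,\kappa_2,\kappa_2$, with $\kappa_2<\kappa_1$.

If $\kappa_1<1$, Theorem 1 applies to all three, which proves (a).

If $\kappa_2<1<\kappa_1$, Theorem 1 shows that each denominator in (1), divided by its expectation, tends to $1$ in probability. The conditional convergence proved above applies to the numerator. If $\kappa_2>1$, it applies jointly to all three. This gives the two limits in (b), and the last assertion follows from (2). □

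## 5. Proof of Theorems 4 and 5: Hardness of Approximation

An approximate optimizer returns a planted solution only with quasi-polynomially small probability. Repetition alone does not help if all the successes occur on rare inputs. Padding the graph with fresh vertices removes this obstacle.

**Lemma 11.** *Let $k=k(n)\ge a\log_2n$ for a fixed $a>1$. Suppose an algorithm with running time $T(n)$ outputs the planted set of $G(n,1/2,k)$ with probability at least $p=e^{-O(\log^2n)}$. Put $n=n_0J$ with $J=\lceil\log n_0\rceil^3$. Then for any $k_0$ with $k\le k_0\le n_0$, a $k_0$-clique in $G(n_0,1/2,k_0)$ can be found w.h.p. in time $T(n)\,n^{O(1)}/p$.*

*Proof.* Let $G_0$ be the input and $K_0$ its planted set. Draw $n_0^2$ independent vertex sets $I$, each keeping every vertex with probability $k/k_0$. For each $I$, repeat the following trial $\lceil n/p\rceil$ times.

1. Pad $G_0[I]$ to $n$ vertices, using fair coins for all new pairs.
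2. Relabel the vertices uniformly and run the algorithm.
3. If the output lies in $I$, add its common neighbors in $G_0$. Stop if the result is a $k_0$-clique.

Each draw has $|I\cap K_0|=k$ with probability at least $1/(k_0+1)$, so w.h.p. some draw does. Condition on $K_0$ and on the first such $I$, and put $K=I\cap K_0$. Except with probability at most $n_02^{-k}=o(1)$, the common neighbors of $K$ are exactly $K_0\setminus K$. It remains to show that some trial outputs $K$.

Before relabeling, the padded graph $G$ has the law $\mu$ of $G(n,1/2)$ with a clique on $K$. Let $\phi(G)$ be the probability that step 2 outputs $K$. Then $\mathbb E_\mu\phi\ge p$. The measure $\nu=\phi\mu/\mathbb E_\mu\phi$ therefore satisfies $\mathrm{KL}(\nu\|\mu)\le\log(1/p)$. It is also invariant under permutations of the vertices outside $K$.

There are $J$ disjoint sets outside $K$ of the same size as $I\setminus K$. Together with $K$, they induce $J$ graphs that are independent under $\mu$ and identically distributed under $\nu$. By superadditivity of relative entropy, the marginals on $I$ satisfy

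$$\mathrm{KL}(\nu_I\|\mu_I)\le\frac{\log(1/p)}J=o(1).$$

The density of $\nu_I$ with respect to $\mu_I$ is $\mathbb E_\mu[\phi\mid G[I]]/\mathbb E_\mu\phi$. By Pinsker's inequality it is at least $1/2$ w.h.p. For such an input, each trial outputs $K$ with probability at least $p/2$, so w.h.p. one of them does. □

**Proof of Theorem 5.** Let $k=\lceil a\log_2n\rceil$. Given its planted set $K$, the graph $G(n,1/2,k)$ has density $2^{\binom k2}\mathbb 1\{K\text{ is a clique}\}$ with respect to $G(n,1/2)$. Averaging over $K$, the algorithm outputs the planted set with probability

$$\frac{2^{\binom k2}}{\binom nk}\ \mathbb P\big(\text{it finds a }k\text{-clique in }G(n,1/2)\big)\ \ge\ n^{-(a-a^2/2+o(1))\log_2n}.$$

Lemma 11 gives the stated running time. For the last assertion, take $\alpha=0$ and choose $a<2$ with $a-a^2/2<\tau\log2$. □

**Proof of Theorem 4.** Put $\eta=\tau/27$ and $t=5\eta\log^2n$. Choose $C\ge160$ so that $s^2e^{-s/20}\le5\eta$ for all $s\ge C$. Lemma 8 then gives $d^2\epsilon_n\le t$.

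Suppose the algorithm exists. By Lemma 7, $\max_cY_c\ge y-(\log n)/y$ w.h.p. Since $y^2\le4d\log n$, with probability at least $1/2-o(1)$ its output satisfies

$$y(y-Y_{\widehat c})\le\log n+4\eta\log^2n\le t. \tag{14}$$

Define

$$\Lambda_c=\prod_{e\in\mathcal S(c)}g(W_e)=me^{y(Y_c-y)},\qquad\Lambda'_c=\prod_{e\in\mathcal S(c)}\min(2,g(W_e)).$$

Then (14) says that $\Lambda_{\widehat c}\ge me^{-t}$. Moreover,

$$\mathbb E[\Lambda_c^2/\Lambda_c']\le(1+\epsilon_n)^{d^2}\le e^t .$$

By Markov's inequality and a union bound, w.h.p. $\Lambda_c^2/\Lambda'_c\le me^{2t}$ for every $c$. Hence $\Lambda'_{\widehat c}\ge me^{-4t}$ with probability at least $1/3$.

Now take $G(n,1/2,2d)$, color it by fair coins, apply $\Phi$ and run the algorithm. With probability at least $1/(2d+1)$ the clique splits evenly, and then it forms a uniform solution $c^*$. By Lemma 8, the conditional probability that $\widehat c=c^*$ equals

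$$\frac1m\,\mathbb E\prod_{e\in\mathcal S(\widehat c)}\widetilde g(W_e)\ \ge\ \frac1m\,\mathbb E\Lambda'_{\widehat c}\ \ge\ \frac13e^{-4t},$$

where the expectations are over unplanted instances. Thus $V(\widehat c)$ is the planted set with probability at least $e^{-5t}$.

Apply Lemma 11 with $k=2d\le k_0=\lceil n_0^\delta\rceil$. It finds a $k_0$-clique in time $\exp((26\eta+o(1))\log^2n_0)$, contradicting (SPC). □

## 6. Remarks, Conjectures and Future Work

**Range of parameters.** Buhmann et al. (2018) allow general weights and $d$ almost up to $n^{2/7}$. We treat Gaussian weights and $d\le n^{1/12}$, and we leave the critical temperatures themselves open. The exponent $1/12$ is not optimized. A heuristic comparison of the weakest vertex of a solution with the strongest outside vertex suggests that Lemma 12 below fails beyond $d=n^{1/9}$. Larger $d$ would then require planting a whole cluster of solutions.

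**Other problems.** The identity (8) and the covariance argument use only that the scores are standard Gaussians. They apply equally to Lawler's quadratic assignment problem with Gaussian entries. The main missing ingredient there is Lemma 9, because the planted set has to be a permutation.

**Approximation ratio.** The relative gap in Theorem 4 is of order $(\log n)/d$, so it vanishes inside the parameter-rich class. We conjecture that a constant gap persists there. The natural candidate for the best efficient ratio is $2\sqrt2/3$, which the greedy algorithm of Gamarnik and Li (2018) attains for submatrices.

## Appendix A. Proof of Lemma 7

Fix $w>0$ and a solution $c$. Let $t_\pm=y+(\pm w-h)/y$ be the scores corresponding to $\xi=\pm w$. For large $n$ we have $t_+\le y$. Let

$$X^{c,t}=X+(t-Y_c)u_c$$

be the instance with the score of $c$ reset to $t$. It has the law of $X$ conditioned on $Y_c=t$.

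**Lemma 12.** *W.h.p., every $c'\ne c$ that shares an edge with $c$ has score below $t_-$ in $X^{c,t}$, simultaneously for all $t\le t_+$.*

*Proof.* The score of $c'$ in $X^{c,t}$ is

$$Y'=\rho t+\langle u_{c'}-\rho u_c,X\rangle .$$

It increases with $t$, so we take $t=t_+$.

*Small overlaps: $2\le v\le d/2$.* The Gaussian term has variance at most $1$. Hence

$$\mathbb P(Y'\ge t_-)\le\exp\Big(-\tfrac12\big((1-\rho)y-(h+w)/y\big)^2\Big)\le\frac{e^{h+w}\,e^{2\rho\ell}}m .$$

By (5), the sum over these $c'$ is $O(e^hn^{-2/3})=o(1)$.

For the other solutions, split $u_{c'}-\rho u_c$ into its parts on and off $\mathcal S(c)$. Their squared norms are $\rho(1-\rho)$ and $1-\rho$. The first part depends only on the intersection $\mathcal S(c)\cap\mathcal S(c')$.

Consider a class of at most $M_2$ solutions with at most $M_1$ distinct intersections. Two Gaussian union bounds show that, except with probability $2e^{-s}$, every member satisfies

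$$t_+-Y'\ge\sqrt{2(1-\rho)}\,\Big[\sqrt{(1-\rho)\,t_+^2/2}-\sqrt{\log M_1+s}-\sqrt{\log M_2+s}\Big]. \tag{A.1}$$

Here $t_+^2/2=(1-o(1))\ell$. We need $y(t_+-Y')>2w$. Let $j=2d-s_1\ge1$ be the number of vertices of $c$ that do not keep their side in $c'$.

*Nearby solutions: $j\le d/50$.* Form one class for each $j$. The intersection is determined by the $j$ vertices that leave their side and by which of them join the other side. So we may take $M_1=(4d)^j$ and $M_2=(2dn)^j$. Take $s=j\log\log n$, so that the failure probabilities sum to $o(1)$.

Since $s_2\le j$, inequality (4) gives $1-\rho\ge0.99j/d$. Also $\ell\ge(11/6-o(1))\,d\log n$. For large $n$, the bracket in (A.1) is therefore at least

$$\Big(\sqrt{1.8}-\sqrt{1/12}-\sqrt{13/12}-o(1)\Big)\sqrt{j\log n}\ \ge\ 0.01\sqrt{j\log n}.$$

It follows that $y(t_+-Y')\ge0.02\log n>2w$.

*Remaining solutions: $j>d/50$ and $z>1/4$.* By (4), $\rho\le0.99z$, so $1-\rho\ge1-z+1/400$. Form one class for each $v$. Take $M_1=3^{2d}$, $s=d$ and, by Lemma 6, $M_2=e^{(1-z)\ell+O(d)}$. The total failure probability is at most $4de^{-d}$. The bracket is at least

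$$\Big(\sqrt{1-z+1/400}-\sqrt{1-z}-o(1)\Big)\sqrt\ell=\Omega(\sqrt\ell).$$

Hence $y(t_+-Y')=\Omega(\ell)$. □

**Proof of Lemma 7.** Choose $w$ so that every $f_i$ is supported in $[-w,w]$. Put $\Sigma=\sum_i\sum_{c'}f_i(\xi^i_{c'})$ and $\psi(s)=\mathbb Ee^{-s\Sigma}$. By symmetry among the solutions,

$$-\psi'(s)=\sum_i\int f_i(x)\,\mathbb E[e^{-s\Sigma}\mid\xi^i_c=x]\ m\,\mathbb P(\xi^i_c\in dx). \tag{A.2}$$

Let $x\in[-w,w]$ and $t=y+(x-h)/y$. The conditioning in (A.2) is realized by resetting the score of $c$ in each $X^j$ to

$$t_j=Y_c(X^j)+\langle a_i,a_j\rangle\big(t-Y_c(X^i)\big).$$

W.h.p. all the original scores $Y_c(X^j)$ are below $t_-$. So are all $t_j$ with $j\ne i$, because $\langle a_i,a_j\rangle<1$.

Apply Lemma 12 to each $X^j$. The other solutions that share an edge with $c$ contribute nothing to $\Sigma$, either before or after the reset. Solutions that share no edge with $c$ keep their scores. Thus w.h.p., uniformly in $x$, the reset increases $\Sigma$ by exactly $f_i(x)$.

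By (7), the intensity in (A.2) converges to $e^{-x}$ uniformly on $[-w,w]$. Therefore, uniformly for $s\in[0,1]$,

$$-\psi'(s)=\psi(s)\sum_i\int f_i(x)\,e^{-sf_i(x)}e^{-x}\,dx+o(1).$$

Since $\psi(0)=1$, integration gives the stated limit of $\psi(1)=\mathbb EH$. □
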